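# The Optimal Size of Boosted Multi-label Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-label classification with $K$ labels, $r$ of which are relevant to each example, and ask how large a decision tree must be to boost weak splits to Precision@$r$ error $\alpha$. We use the class integrity assumption of the LdSM algorithm, with the advantage $\gamma$ measured relative to the error of the node, because its absolute form cannot hold for balanced splits of accurate nodes. For $r\ge4$, sufficiently large $K/r$, and sufficiently small $\alpha$ and $\gamma$, we prove that the optimal worst-case size is
$$\exp\left(\Theta\left(\frac{\ln q\cdot\ln(Kq/r)+\ln(1/\alpha)}{\gamma^2}\right)\right),\qquad q=\min\{r,1/\alpha\}.$$
The lower bound holds for all ensembles of trees of any width that route examples to multiple children with linear regressors and average the leaf histograms. The upper bound is attained by one binary tree that sends each example along a single path. For $1/\alpha\le r\le\sqrt K$ the size is $(1/\alpha)^{\Theta(\ln K/\gamma^2)}$. Under this assumption, the product of logarithms in the LdSM boosting theorem is therefore necessary, and logarithmic depth is unattainable in general.

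## 1 INTRODUCTION

Tagging and recommendation systems assign to an example $x\in\mathbb R^D$ a set of labels $y\subseteq\{1,\dots,K\}$, where $K$ is very large. Tree ensembles such as FastXML [Prabhu and Varma (2014)] do this quickly by routing $x$ to leaves and averaging the label histograms stored there. The LdSM algorithm [Majzoubi and Choromanska (2020)] also lets a node send an example to several children. Its boosting theorem treats examples with $r$ labels each. It states that balanced splits with class integrity $\gamma$ reach error $\alpha$ with
$$(1/\alpha)^{O\left(\ln K/(r^2\gamma^2)\right)}\tag{1}$$
nodes, where we suppress two constants that account for multi-way routing.

Such guarantees originate with Kearns and Mansour (1999), who obtained size $(1/\alpha)^{O(1/\gamma^2)}$ for two classes and argued that this order is optimal for top-down learning. The product $\ln K\cdot\ln(1/\alpha)$ appears in the multi-class analyses of the LOMtree [Choromanska and Langford (2015); Choromanska et al. (2016)]. Daumé et al. (2017) avoid it by assuming a fixed additive entropy gain in every node. One may therefore suspect that the product in (1) is an artifact of the proof. One may also hope that multi-way routing or ensembling improves the exponent.

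In this paper we determine the optimal exponent up to a constant factor, under the relative form of the assumption and the parameter restrictions of Theorem 1. When $r$ is bounded, the two logarithms add. When $1/\alpha\le r\le\sqrt K$, they must multiply. The factor $r^{-2}$ in (1) cannot be kept. In the worst case, multi-way routing, wide nodes and ensembles together change the exponent by at most a constant factor.

Lower bounds on the number of weak learners in a weighted vote are known for multi-class and multi-label boosting [Mukherjee and Schapire (2013); Jung and Tewari (2018)]. They do not concern the size of trees. Closest to our method is the postselection lower bound for noisy parity of Ben-David et al. (2020), which also examines one conjunction at a time, at a constant noise level.

We borrow several other ideas. We use Lindsey's lemma for the inner product [Chor and Goldreich (1988)]. Our second noise level resembles the auxiliary distribution of Chakrabarti and Regev (2012). Our separation of feature scales is in the spirit of the Ramsey arguments of Moran et al. (1985). The upper bound uses exponential weights [Freund and Schapire (1997)] and noisy search with backtracking [Feige et al. (1994)].

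Section 2 defines the trees and the assumption. Section 3 states the results and builds the hard distribution. Section 4 gives the algorithm behind the upper bound, and Section 5 concludes. Proofs are in the Supplement.

## 2 TREES AND THE WEAK HYPOTHESIS ASSUMPTION

Let $\mathcal P$ be a finitely supported distribution over examples $(x,y)$ with $|y|=r$. A *label set* always has $r$ elements, and we identify it with its indicator vector. Predicting $\hat y$ costs $|\hat y\setminus y|/r=\|\hat y-y\|_1/(2r)$. The *error* of a predictor is its expected cost, that is, $1-\text{Precision@}r$.

**Definition 1 (Ensemble).** An ensemble is a finite collection of rooted trees. Its *size* is the total number of nodes.

- A node with $M\ge2$ children holds affine regressors $h_1,\dots,h_M$. It sends $x$ to every child with $h_j(x)>0.5$. If there is none, it sends $x$ to the child with the largest $h_j(x)$, taking the lowest index on ties.
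- The width $M$ may vary between nodes. Regressors may be drawn at random, independently of the example.
- A leaf stores the histogram $\big(\mathcal P(i\in y\mid x\text{ reaches the leaf})\big)_{i\le K}$.
- The prediction consists of the $r$ top entries of a convex combination of the histograms of the leaves reached. The coefficients may depend on $x$.

A *single-path tree* over a class $\mathcal H$ of $\{0,1\}$-valued splits is an ordinary binary decision tree that predicts the $r$ top labels of each leaf. For halfspace splits it is a special case of Definition 1.

For a distribution $Q$ over examples, put $\rho_i=Q(i\in y)$ and $\pi_i=\rho_i/r$. Let $\operatorname{err}(Q)$ be the error of the best constant prediction, which consists of the $r$ labels with the largest $\rho_i$. The *advantage* of a split $h$ is
$$\Gamma_Q(h)=\sum_i\pi_i\,\big|Q(h=1\mid i\in y)-Q(h=1)\big|=\frac1r\sum_i|\operatorname{Cov}_Q(y_i,h)|.$$
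Bound $\rho_i(1-\rho_i)$ by $1-\rho_i$ for the top $r$ labels and by $\rho_i$ for the others. This gives
$$\Gamma_Q(h)\le\frac1r\sum_i\rho_i(1-\rho_i)\le2\operatorname{err}(Q).\tag{2}$$

**Assumption 2.1 (Relative $\gamma$-Weak Hypothesis Assumption).** For every distribution $Q$ on the support of $\mathcal P$ there is $h\in\mathcal H$ with $\Gamma_Q(h)\ge\gamma\operatorname{err}(Q)$. Here $\gamma\in(0,1]$.

**Remark 1.** Let $h_R,h_L$ indicate that an example goes right or left. Let $P_R,P_L$ be their means, and $P_R^i,P_L^i$ their means given label $i$. The LdSM theorem assumes $P_R=P_L$ and class integrity $\sum_i\pi_i|P_R^i-P_L^i|\ge\gamma$. When $P_R=P_L$, the triangle inequality and (2) give
$$\sum_i\pi_i|P_R^i-P_L^i|\le\Gamma_Q(h_R)+\Gamma_Q(h_L)\le4\operatorname{err}(Q).$$
That requirement thus fails whenever $\operatorname{err}(Q)<\gamma/4$, and a bound proportional to $\operatorname{err}(Q)$ is the most one can ask of all $Q$. Wherever the original requirement holds, it implies ours with $\gamma/2$.

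Conversely, given $h$, follow $h$ with probability $1/2$, and otherwise go right with probability $1-Q(h=1)$. This split is perfectly balanced, never duplicates an example, and has class integrity $\Gamma_Q(h)$.

## 3 THEORETICAL RESULTS

### 3.1 Optimal Size and Depth

Throughout, implied constants are absolute, and
$$q=\min\{r,1/\alpha\},\qquad L=\ln(2q)\,\ln(2Kq/r)+\ln(1/\alpha).$$

**Theorem 1 (Lower bound).** Let $r\ge4$, $K\ge2^{16}r$, $0<\alpha\le1/64$ and $0<\gamma\le1/32000$. There is a distribution $\mathcal P$ in dimension $D=O(L^2/\gamma^4)$, under which $y$ is a function of $x$, such that:

1. the coordinate splits $\mathbf 1[x_k>0]$ satisfy Assumption 2.1;
2. every ensemble with error at most $\alpha$ has size $\exp(\Omega(L/\gamma^2))$.

**Theorem 2 (Upper bound).** Let $1\le r\le K$ and $0<\alpha\le1/2$. Under Assumption 2.1 there is a single-path tree over $\mathcal H$ with error at most $\alpha$ and depth $O(L/\gamma^2)$, hence of size $\exp(O(L/\gamma^2))$.

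For linear splits, in the range of Theorem 1, the two bounds match:

| Regime | Logarithm of the optimal worst-case size |
|---|---|
| $\alpha\ge1/r$ | $\Theta\big(\gamma^{-2}\ln(1/\alpha)\,\ln(K/(r\alpha))\big)$ |
| $\alpha\le1/r$ | $\Theta\big(\gamma^{-2}(\ln r\,\ln K+\ln(1/\alpha))\big)$ |

For example, fix $\gamma$ and take $r=1/\alpha=\sqrt K$. Every ensemble then needs $K^{\Omega(\ln K)}$ nodes on the hard distribution, and a tree of bounded width needs depth $\Omega(\ln^2K)$.

The tree of Theorem 2 is trained on reweighted data. The next theorem shows that in the first regime plain top-down splitting is already optimal.

**Theorem 3.** Let $0<\alpha\le1/2$. Grow a single-path tree level by level, splitting each node with any $h$ such that $\Gamma_Q(h)\ge\gamma\operatorname{err}(Q)$, where $Q$ is $\mathcal P$ conditioned on the node. The error is at most $\alpha$ at depth
$$\left\lceil\frac4{\gamma^2}\ln\frac{2K}{r\alpha}\right\rceil\left\lceil\log_2\frac1\alpha\right\rceil.$$

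**Remark 2.** Replacing each label by $k$ copies changes neither class integrity, balance nor error, yet it drives the exponent in (1) to zero. The factor $r^{-2}$ arises because two facts about probability vectors are applied to histograms of total mass $r$: entropy is $1$-strongly concave, and it is at most $\ln K$. Since $L=O(\ln(1/\alpha)\ln K)$ for $K\ge2$, Theorem 2 recovers (1) without that factor.

### 3.2 The Hard Distribution

Fix parameters as in Theorem 1 and set
$$\delta=800\gamma,\quad\delta'=\frac{2\delta}{1+\delta^2},\quad r_*=\lceil8\alpha r\rceil,\quad p=\frac{4\alpha r}{r_*},$$
$$J=\lfloor\log_2(r/r_*)\rfloor-1,\quad m_0=\lfloor\log_2(K/r)\rfloor-2.$$
Then $\delta\le1/40$, $1.5\delta\le\delta'\le2\delta$, $p\le1/2$ and $m_0\ge14$. For $j=1,\dots,J$ put
$$m_j=m_0+\lfloor j/2\rfloor,\quad n_j=m_1+\dots+m_j,\quad r_j=2^{J-j}r_*.$$
Finally, let
$$n=n_J,\quad U=n+\ln(1/p),\quad\epsilon=\exp\!\big(-U/(400\delta^2)\big),\quad\eta=1/2000.$$

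**Hidden state.** Draw $z=(z^1,z^2)$ uniformly from $\mathbb F_2^n\times\mathbb F_2^n$. Each *side* $z^u$ is cut into *layers* $z^u_j\in\mathbb F_2^{m_j}$, and $z^u_{\le j}$ denotes its first $j$ layers. Independently draw a *strength* $s$, equal to $\delta$ with probability $p$ and to $\delta'$ otherwise.

**Labels.** We use disjoint bundles of labels.

- For each side $u$, layer $j$ and value $a\in\mathbb F_2^{m_j}$ there is a bundle $B^u_{j,a}$ of $r_j$ labels. It is present when $z^u_j=a$.
- There are two bundles $A_0,A_1$ of $r_*$ labels each. The bundle $A_1$ is present when $s=\delta$ and $\langle z^1,z^2\rangle=1$. Otherwise $A_0$ is present.
- A fixed set of labels, always present, brings the count to $r$.

**Features.** Write $\chi_w(v)=(-1)^{\langle w,v\rangle}$. For each $j$ fix nonzero vectors $w_{j1},\dots,w_{jN}\in\mathbb F_2^{n_j}$. Given $(z,s)$, draw $D=2JN$ independent signs $b^u_{jk}\in\{\pm1\}$ with means $s\,\chi_{w_{jk}}(z^u_{\le j})$. Renumber them $b_1,\dots,b_D$ and put
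$$x_k=b_kD^{t_k}.$$
The $t_k$ are uniform on $\{1,\dots,R\}$ with $R=\lceil3D^2/\epsilon^2\rceil$, independent of each other and of $(z,s,b)$. Call the resulting law $\mathcal P_0$.

For $v\in\mathbb F_2^{n_j}$ define $\psi^u_{j,v}=\frac1N\sum_k\chi_{w_{jk}}(v)\,b^u_{jk}$. An outcome is *typical* if
$$\big|\psi^u_{j,v}-s\,\mathbf 1[z^u_{\le j}=v]\big|\le\eta\delta\quad\text{for all }u,j,v.\tag{3}$$
The hard distribution $\mathcal P$ is $\mathcal P_0$ conditioned on being typical.

**Lemma 1.** We have $J\ge1$ and $U=\Theta(L)$. At most $K$ labels are used, and the bundles of an example contain at most $r$ labels. For some $N=O(U/\delta^4)$ and some choice of the $w_{jk}$, an outcome is typical with probability at least $1-\epsilon$. Under $\mathcal P$, the features determine $(z,s)$.

The weights of the layers decrease geometrically. A split therefore only has to make progress up to the first uncertain layer, which is why the assumption loses no factor of $J$.

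**Lemma 2.** The coordinate splits satisfy Assumption 2.1 for $\mathcal P$.

The bundle $A_1$, in contrast, depends on all layers of both sides. A multi-way tree could try many short conjunctions in parallel, each selecting one value of $z$. The second strength defeats this, because such conjunctions select examples of strength $\delta'$ even more, and those carry $A_0$. To state this formally, let $\sigma=1$ if $A_0$ is present and $\sigma=-1$ otherwise, and put $\tau=\sigma-2^{-n}$.

**Lemma 3.** If the event $C$ fixes at most $U/(12\delta^2)$ of the signs $b_k$, then $\mathbb E_{\mathcal P_0}[\tau\mathbf 1_C]\ge0$.

The random scales $D^{t_k}$ extend this inequality from conjunctions to leaves of any depth.

**Lemma 4.** In an ensemble of size at most $\epsilon^{-1/2}$, every leaf $l$ satisfies $\mathbb E_{\mathcal P}\big[\tau\,\mathbf 1[x\text{ reaches }l]\big]\ge-12\epsilon$.

So every leaf of non-negligible weight ranks $A_0$ above $A_1$, and averaging cannot reverse that order.

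## 4 ALGORITHM

We now describe the tree of Theorem 2. Along each path it maintains a label set $c$ and a radius $\Delta$, and it tries to keep $\|y-c\|_1\le\Delta$ while shrinking $\Delta$. Given $c$ and $\Delta>0$, define
$$a(y)=\frac{\Delta}{\max\{\Delta,\|y-c\|_1\}},\qquad\Psi'(y)=\frac{a(y)}\Delta\,|y-c|,\qquad\Psi=\tfrac12\big(a,\ \Psi',\ 2-a-\|\Psi'\|_1\big),$$
where $|y-c|$ is taken coordinatewise. Since $\|\Psi'\|_1\le1$, the vector $\Psi(y)$ is a probability vector with $K+2$ entries.

A *guess* is either the word FAR or a label set $\hat y$. The guess FAR is *bad* for an example if $\|y-c\|_1\le\Delta$. The guess $\hat y$ is *bad* if $\|y-\hat y\|_1>\Delta/4$. Put $\gamma'=\gamma/528$.

**Lemma 5.** Under Assumption 2.1, for every $Q$ on the support of $\mathcal P$ there are a guess and a split $h\in\mathcal H$ with
$$\|\operatorname{Cov}_Q(h,\Psi)\|_1\ge\gamma'\big(Q(\text{the guess is bad})-\tfrac14\big).$$
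If the guess is a label set, it lies within $8\Delta$ of $c$.

The procedure **Refine** applies this lemma with two sets of exponential weights, one over the examples and one over the entries of $\Psi$.

> **Algorithm 1: Refine$(Q,c,\Delta,\beta)$**
>
> Set $\lambda=\gamma'/150$, $\Lambda=\ln\max\{4,K/\max\{\Delta,1\}\}$, $T=\lceil4500(\Lambda+\ln(1/\beta))/\gamma'^2\rceil$ and $\nu_1=(\frac14,\frac1{2K},\dots,\frac1{2K},\frac14)$.
>
> For $t=1,\dots,T$, at every node of depth $t-1$ with positive mass:
> 1. Restrict $Q$ to the node, multiply it by $\exp(-\lambda\sum_{t'<t}u_{t'})$, and normalize. Call the result $Q_t$.
> 2. Obtain a guess and a split $h_t$ for $Q_t$ from Lemma 5. Split the node with $h_t$.
> 3. For each example define the vector $g_t=(h_t(x)-\mathbb E_{Q_t}h_t)\operatorname{sign}(\operatorname{Cov}_{Q_t}(h_t,\Psi))$ and the number $u_t=\langle\Psi(y)-\nu_t,g_t\rangle-\gamma'(\mathbf 1[\text{the guess is bad}]-\frac14)$.
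> 4. Give each child the probability vector $\nu_{t+1,i}\propto\nu_{t,i}\exp(\lambda g_{t,i})$. The vector $g_t$ is constant on each child.
>
> A leaf answers FAR if at least $T/3$ guesses on its path are FAR. Otherwise it answers any label set within $\Delta/4$ of at least $T/3$ guesses, or FAR if no such set exists.

The answer FAR is *correct* for an example if $\|y-c\|_1>\Delta$. An answer $c'$ is *correct* if $\|y-c'\|_1\le\Delta/2$.

**Lemma 6.** The answer of **Refine** is correct with $Q$-probability at least $1-\beta$. Every label set it answers lies within $9\Delta$ of $c$.

The full tree stacks copies of **Refine**. The answer FAR lets it recover from earlier mistakes.

> **Algorithm 2: BuildTree**
>
> Set $B=2Kq/r$, $\beta=(2B)^{-20}$, $m=\lceil\max\{2\log_2(2q),\ \ln(2/\alpha)/\ln B\}\rceil$ and $\Delta_j=2r\,2^{-j}$ for $j\in\mathbb Z$. Give the root the state $(c,0)$ with an arbitrary label set $c$.
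>
> Repeat $m$ times, at every current leaf of positive mass, with state $(c,j)$:
> 1. Let $F$ count the incorrect answers an example has received so far. Let $Q\propto\mathcal P\cdot\beta^{-F}$ on the examples in the leaf.
> 2. Replace the leaf by **Refine**$(Q,c,\Delta_j,\beta)$.
> 3. A new leaf gets the state $(c,j-1)$ if it answers FAR, and $(c',j+1)$ if it answers $c'$.
>
> Each final leaf predicts the $r$ top labels of its histogram under $\mathcal P$.

## 5 CONCLUSIONS

Under the relative class integrity assumption, and in the range of Theorem 1, the optimal worst-case size of a boosted multi-label tree is $\exp(\Theta(L/\gamma^2))$. The answer is the same for one ordinary binary tree and for ensembles of multi-way trees.

Our results concern population histograms. We make no claim about sample size or training time, and we have not optimized the constants. The hard distribution uses features of widely varying magnitude, which serve only to control oblique splits. The lower bound does not cover ensembles with re-ranked or refitted leaf scores, or classifiers placed in the leaves. Any improvement of the order of the exponent under this assumption must come from outside Definition 1.

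## References

S. Ben-David, M. Göös, R. Kothari, and T. Watson. When is amplification necessary for composition in randomized query complexity? arXiv:2006.10957, 2020.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

A. Choromanska, K. Choromanski, and M. Bojarski. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223, 2016.

A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. *NIPS*, 2015.

H. Daumé III, N. Karampatziakis, J. Langford, and P. Mineiro. Logarithmic time one-against-some. *ICML*, 2017.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

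Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

Y. H. Jung and A. Tewari. Online boosting algorithms for multi-label ranking. *AISTATS*, 2018.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.*, 1999.

M. Majzoubi and A. Choromanska. LdSM: Logarithm-depth streaming multi-label decision trees. *AISTATS*, 2020. arXiv:1905.10428.

S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 1985.

I. Mukherjee and R. Schapire. A theory of multiclass boosting. *JMLR*, 2013.

Y. Prabhu and M. Varma. FastXML: A fast, accurate and stable tree-classifier for extreme multi-label learning. *KDD*, 2014.

---

# Supplementary Material

## 6 THEORETICAL PROOFS

We use two forms of Hoeffding's inequality. An average of $N$ independent signs deviates from its mean by more than $\theta$ with probability at most $2\exp(-N\theta^2/2)$. If $|X|\le A$, then $\ln\mathbb E\exp(\lambda X)\le\lambda\mathbb EX+\lambda^2A^2/2$.

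### 6.1 Lower Bound

**Proof of Lemma 1.** We have $\max\{1,8\alpha r\}\le r_*\le\max\{1,16\alpha r\}$. Hence $\max\{4,q/16\}\le r/r_*\le q$, and
$$\max\{1,\log_2q-6\}\le J\le\log_2q.$$
Since $n=Jm_0+\lfloor J^2/4\rfloor$, it follows that $n=\Theta(\ln(2q)\ln(2Kq/r))$. Also $\alpha\le p\le\min\{1/2,4\alpha r\}$, so
$$\ln(1/p)\le\ln(1/\alpha)\le\ln(1/p)+\ln(4q).$$
Thus $U=\Theta(L)$.

The bundles of one example contain $2\sum_jr_j+r_*=(2^{J+1}-1)r_*\le r$ labels. As $r_j\le2^{-j-1}r$, all layer bundles together contain
$$2\sum_jr_j2^{m_j}\le r2^{m_0}\sum_{j\ge1}2^{-j/2}\le5K/8$$
labels. At most $2r$ further labels are used, so the total is at most $K$.

Take $N=\lceil8\ln(4J2^n/\epsilon)/(\eta\delta)^2\rceil=O(U/\delta^4)$. Choose the $w_{jk}$ independently and uniformly among nonzero vectors. For $v\ne0$, the sign $\chi_{w_{jk}}(v)$ has mean $-1/(2^{n_j}-1)$, whose magnitude is at most $\eta/8$. Since $2J2^n\exp(-N\eta^2/128)<1$, some choice satisfies
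$$\Big|\frac1N\sum_k\chi_{w_{jk}}(v)\Big|\le\eta/4\quad\text{for all }j\text{ and all }v\ne0.$$
Fix this choice. Given $(z,s)$, the mean of $\psi^u_{j,v}$ is $\frac sN\sum_k\chi_{w_{jk}}(v+z^u_{\le j})$, which is within $\eta\delta/2$ of $s\mathbf 1[z^u_{\le j}=v]$. So (3) fails with probability at most $4J2^n\exp(-N\eta^2\delta^2/8)\le\epsilon$.

On a typical outcome, $\psi^u_{J,v}>\delta/2$ holds exactly for $v=z^u$. That value is within $\eta\delta$ of $s$, which identifies $s$. ∎

**Proof of Lemma 2.** Fix $Q$ on the support of $\mathcal P$. All covariances are under $Q$. Put
$$G=2\max_k\Gamma_Q(\mathbf 1[x_k>0])+4\eta\delta\operatorname{err}(Q).$$
For any fixed $u,j$, any set $I$ of labels, and any vectors $v(i)\in\mathbb F_2^{n_j}$, we claim that
$$\frac1r\sum_{i\in I}\big|\operatorname{Cov}\big(y_i,\ s\mathbf 1[z^u_{\le j}=v(i)]\big)\big|\le G.\tag{4}$$
Indeed, $|\operatorname{Cov}(y_i,\psi^u_{j,v(i)})|\le\frac1N\sum_k|\operatorname{Cov}(y_i,b^u_{jk})|$, and $b_k=2\cdot\mathbf 1[x_k>0]-1$. This accounts for the first term of $G$. By (3), replacing $\psi^u_{j,v(i)}$ with $s\mathbf 1[z^u_{\le j}=v(i)]$ changes the covariance by at most $\eta\delta\,\mathbb E|y_i-\rho_i|=2\eta\delta\rho_i(1-\rho_i)$. By (2), these changes account for the second term.

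Let $\hat z^u_j$ be a most likely value of $z^u_j$. Define
$$e^u_j=Q(z^u_j\ne\hat z^u_j),\qquad\omega_j=r_j/r,\qquad E^u=\sum_j\omega_je^u_j,$$
and let $e_*$ be the smaller of the probabilities of $A_0$ and $A_1$. Predicting the most likely bundles shows that
$$\operatorname{err}(Q)\le E^1+E^2+\omega_Je_*.\tag{5}$$

*The layers.* Fix $u$ and drop it from the notation. Let $j_0$ be the first $j$ with $Q(z_{\le j}=\hat z_{\le j})<1/2$, or $J$ if there is none. Then $Q(z_{<j_0}=\hat z_{<j_0})\ge1/2$. We use the fact that $\operatorname{Cov}(y_i,\xi)=(1-\rho_i)\mathbb E\xi$ whenever $\xi$ vanishes on $\{y_i=0\}$.

If $j_0>1$, apply (4) at layer $j_0-1$ to the labels of $B_{j,\hat z_j}$ for all $j<j_0$, with $v(i)=\hat z_{<j_0}$. Such a label has covariance at least $e_j\delta/2$. Hence
$$\frac\delta2\sum_{j<j_0}\omega_je_j\le G.$$
Next apply (4) at layer $j_0$ to the labels of all bundles $B_{j_0,a}$, with $v(i)=(\hat z_{<j_0},a)$. Such a label has covariance at least $e_{j_0}\delta\,Q(z_{\le j_0}=(\hat z_{<j_0},a))$. Summing over $a$ gives
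$$\frac\delta2\,\omega_{j_0}e_{j_0}\le G.$$
If $j_0<J$, then $\sum_{j\le j_0}e_j>1/2$, and so
$$\sum_{j>j_0}\omega_je_j\le\omega_{j_0}\le2\sum_{j\le j_0}\omega_je_j.$$
In all cases $\delta E^u\le12G$.

*The bundles $A_0$ and $A_1$.* Let $\mu=Q(z\ne\hat z)$. The union bound gives $\delta\omega_J\mu\le\delta(E^1+E^2)\le24G$. If $\langle\hat z^1,\hat z^2\rangle=0$, then $e_*\le\mu$, so $\delta\omega_Je_*\le24G$.

Otherwise take $i\in A_1$ and $\xi=s\mathbf 1[z^1=\hat z^1]$. The variables $\xi$ and $\delta'-(\delta'-\delta)y_i$ agree on $\{z=\hat z\}$ and differ by at most $2\delta$ elsewhere. Therefore
$$|\operatorname{Cov}(y_i,\xi)|\ge(\delta'-\delta)\rho_i(1-\rho_i)-2\delta\mu\ge\delta e_*/4-2\delta\mu.$$
Now (4) with $I=A_1$ yields $\delta\omega_Je_*\le4G+8\delta\omega_J\mu\le196G$.

By (5), $\delta\operatorname{err}(Q)\le220G$. Substituting the definition of $G$ and $880\eta=0.44$ gives
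$$\max_k\Gamma_Q(\mathbf 1[x_k>0])\ge\frac{0.56}{440}\,\delta\operatorname{err}(Q)\ge\gamma\operatorname{err}(Q).\qquad∎$$

**Proof of Lemma 3.** Suppose $C$ fixes $d$ signs. Then
$$\mathcal P_0(C\mid z,s)=2^{-d}\prod_{k=1}^d(1+s\phi_k(z)),$$
where each $\phi_k$ is $\pm1$-valued, has mean zero, and depends on one side only. Put
$$f=\prod_k(1+\delta\phi_k),\qquad g=\prod_k(1+\delta'\phi_k),\qquad\chi(z)=(-1)^{\langle z^1,z^2\rangle}.$$
With unmarked expectations and norms taken over uniform $z$,
$$2^d\,\mathbb E_{\mathcal P_0}[\sigma\mathbf 1_C]=(1-p)\mathbb Eg+p\,\mathbb E[f\chi],\qquad2^d\,\mathcal P_0(C)=(1-p)\mathbb Eg+p\,\mathbb Ef.\tag{6}$$

The choice of $\delta'$ gives the identity $f^2=(1+\delta^2)^dg$. Jensen's inequality gives $\mathbb Ef^2\ge\exp(\mathbb E\ln f^2)=(1-\delta^2)^d$. Hence
$$\|f\|_2=\frac{\mathbb Ef^2}{\|f\|_2}\le\frac{(1+\delta^2)^d}{(1-\delta^2)^{d/2}}\,\mathbb Eg\le\exp(2d\delta^2)\,\mathbb Eg.$$
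Since $2d\delta^2\le U/6\le n/6+\ln(1/p)$ and $1/6<(\ln2)/4$, we obtain
$$p\|f\|_2\le2^{n/4}\,\mathbb Eg.\tag{7}$$

The function $f$ factors as $f_1(z^1)f_2(z^2)$. The $2^n\times2^n$ matrix $\chi$ has orthogonal rows of length $2^{n/2}$, so its operator norm is $2^{n/2}$. This gives Lindsey's bound
$$|\mathbb E[f\chi]|\le2^{-n/2}\|f_1\|_2\|f_2\|_2=2^{-n/2}\|f\|_2.$$
By (7) and $n\ge14$, the first quantity in (6) is at least $(\frac12-2^{-n/4})\mathbb Eg\ge\frac14\mathbb Eg$. The second is at most $(1+2^{n/4})\mathbb Eg$. Their ratio is at least $2^{-n}$, which is the claim. ∎

**Proof of Lemma 4.** Note that $|\tau|\le2$.

*Step 1: formulas.* Let $\varphi$ be a conjunction of any number of clauses, each a disjunction of at most two literals in $b$. We show that
$$\mathbb E_{\mathcal P_0}[\tau\mathbf 1_\varphi]\ge-2\epsilon.\tag{8}$$
Delete the clauses that are always true, and evaluate $\varphi$ in rounds. In each round, take the first clause not yet satisfied and read its unread signs. Stop when a clause is false or all clauses are satisfied.

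Given $(z,s)$ and the past, the unread signs are independent and take each value with probability at least $1/4$. Each round thus falsifies its clause with probability at least $1/16$. Put $d_0=\lfloor U/(24\delta^2)\rfloor\ge U/(25\delta^2)$. The procedure lasts more than $d_0$ rounds with probability at most $(15/16)^{d_0}\le\epsilon$.

The event that it accepts within $d_0$ rounds is a disjoint union of events that each fix at most $2d_0$ signs. By Lemma 3, these contribute nonnegatively to (8). The remaining satisfying outcomes contribute at least $-2\epsilon$.

*Step 2: affine functions.* Consider $\theta_0+\sum_k\theta_kx_k$. The magnitudes of its $D+1$ terms depend only on $t=(t_k)$. Call $t$ *separating* if any two nonzero magnitudes differ by a factor greater than $D$.

For a given pair of nonzero terms, once one magnitude is fixed, at most three values of the other exponent violate this. So $t$ fails to be separating with probability at most $3D^2/R\le\epsilon^2$.

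For a fixed separating $t$, either all terms vanish or the largest magnitude exceeds the sum of the others. The events that the function is positive, or nonnegative, are then constants or single literals in $b$.

*Step 3: leaves.* Fix any random choices of the regressors. A node sends $x$ to child $j$ exactly when $h_j(x)>0.5$ or $j$ is the first maximizer. This condition equals
$$\bigwedge_{j'\ne j}\big(h_j(x)>0.5\ \vee\ h_j(x)\succ h_{j'}(x)\big),$$
where $\succ$ means $>$ for $j'<j$ and $\ge$ for $j'>j$. A node of width $M$ involves at most $M^2$ affine functions. An ensemble of size $S$ thus involves at most $S^2\le1/\epsilon$ of them.

With probability at least $1-\epsilon$, the vector $t$ is separating for all these functions. Reaching $l$ is then a formula as in Step 1. Since $t$ is independent of $(z,s,b)$,
$$\mathbb E_{\mathcal P_0}\big[\tau\,\mathbf 1[x\text{ reaches }l]\big]\ge-4\epsilon.$$
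Discarding atypical outcomes costs at most $2\epsilon$, and renormalizing multiplies the result by at most $2$. Averaging over the random regressors finishes the proof. ∎

**Proof of Theorem 1.** Lemmas 1 and 2 give part 1, show that $y$ is a function of $x$, and give $D=2JN=O(L^2/\gamma^4)$. For part 2, consider an ensemble of size at most $\epsilon^{-1/2}$. We show that its error exceeds $\alpha$.

Call a leaf *heavy* if it is reached with probability greater than $12\cdot2^n\epsilon$. By Lemma 4, $\sigma$ has positive conditional mean in a heavy leaf. Its histogram therefore ranks every label of $A_0$ strictly above every label of $A_1$.

Since $\delta\le1/40$, we have $\epsilon^{1/2}\le\exp(-2U)\le p\exp(-2n)$. The probability of reaching any leaf that is not heavy is thus at most $12\cdot2^n\epsilon^{1/2}\le p/8$. The bundle $A_1$ is present with probability at least $\frac p2(1-2^{-n})-\epsilon>3p/8$. So with probability greater than $p/4$, the example carries $A_1$ and reaches only heavy leaves.

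For such an example, the averaged histogram ranks $A_0$ strictly above $A_1$. The prediction then contains all of $A_0$ or none of $A_1$. In both cases it costs at least $r_*/r$. The error therefore exceeds $pr_*/(4r)=\alpha$.

Error at most $\alpha$ thus requires size greater than $\epsilon^{-1/2}=\exp(U/(800\delta^2))=\exp(\Omega(L/\gamma^2))$. ∎

### 6.2 Upper Bounds

**Proof of Lemma 5.** Let $\bar a=\mathbb E_Qa$. If $\bar a\le1/4$, guess FAR. This guess is bad only when $a=1$, which has probability at most $1/4$, so any $h$ works.

Now let $\bar a>1/4$ and $Q'=aQ/\bar a$. Guess the best constant prediction $\hat y$ for $Q'$. By its optimality,
$$\|\hat y-c\|_1\le\mathbb E_{Q'}\big[\|y-\hat y\|_1+\|y-c\|_1\big]\le2\,\mathbb E_{Q'}\|y-c\|_1\le2\Delta/\bar a\le8\Delta.$$
When the guess is bad, it follows that
$$\max\{\Delta,\|y-c\|_1\}\le\|y-\hat y\|_1+8\Delta\le33\|y-\hat y\|_1.$$
Let $h$ be given by Assumption 2.1 for $Q'$. Replacing $y_i$ with $|y_i-c_i|$ can only change the sign of a covariance. Also $r\operatorname{err}(Q')=\frac12\mathbb E_{Q'}\|y-\hat y\|_1$. Hence
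$$\frac{\bar a}\Delta\big\|\operatorname{Cov}_{Q'}(h,|y-c|)\big\|_1\ge\frac\gamma2\,\mathbb E_Q\frac{a\,\|y-\hat y\|_1}\Delta\ge\frac\gamma{66}\,Q(\text{the guess is bad}).$$
On the other hand, $\mathbb E_{Q'}h-\mathbb E_Qh=\operatorname{Cov}_Q(h,a)/\bar a$, so
$$\frac{\bar a}\Delta\operatorname{Cov}_{Q'}(h,|y-c|)=\mathbb E_Q\big[(h-\mathbb E_{Q'}h)\Psi'\big]=\operatorname{Cov}_Q(h,\Psi')-\frac{\operatorname{Cov}_Q(h,a)}{\bar a}\,\mathbb E_Q\Psi'.$$
The $\ell_1$ norm of the right side is at most
$$\|\operatorname{Cov}_Q(h,\Psi')\|_1+4|\operatorname{Cov}_Q(h,a)|\le8\|\operatorname{Cov}_Q(h,\Psi)\|_1.$$
The lemma follows because $8\cdot66=528$. ∎

**Proof of Lemma 6.** Every entry of $\Psi'$ is at most $1/\max\{\Delta,1\}$. Hence $\Psi(y)\le\exp(\Lambda)\,\nu_1$ coordinatewise. For every example, Jensen's and Hoeffding's inequalities give
$$\lambda\sum_t\langle\Psi,g_t\rangle-\Lambda\le\ln\sum_i\nu_{1,i}\exp\Big(\lambda\sum_tg_{t,i}\Big)=\sum_t\ln\sum_i\nu_{t,i}\exp(\lambda g_{t,i})\le\lambda\sum_t\langle\nu_t,g_t\rangle+\frac{\lambda^2T}2.$$
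Thus
$$\sum_t\langle\Psi-\nu_t,g_t\rangle\le\Lambda/\lambda+\lambda T/2.\tag{9}$$

At a node, $\nu_t$ is constant, $\mathbb E_{Q_t}g_t=0$, and $\mathbb E_{Q_t}\langle\Psi,g_t\rangle=\|\operatorname{Cov}_{Q_t}(h_t,\Psi)\|_1$. By Lemma 5, $\mathbb E_{Q_t}u_t\ge0$. As $|u_t|\le3$, we get $\mathbb E_{Q_t}\exp(-\lambda u_t)\le\exp(9\lambda^2/2)$. By the definition of $Q_t$, summing over the nodes of each level and inducting on $t$ yields
$$\mathbb E_Q\exp\Big(-\lambda\sum_tu_t\Big)\le\exp(9\lambda^2T/2).$$
By Markov's inequality, with probability at least $1-\beta$,
$$\sum_tu_t\ge-9\lambda T/2-\ln(1/\beta)/\lambda.$$
On this event, (9) shows that the number $W$ of bad guesses satisfies
$$\gamma'(W-T/4)\le5\lambda T+\frac{\Lambda+\ln(1/\beta)}\lambda\le\frac{\gamma'T}{15}.$$
So $W<T/3$, and there are two cases.

- If at least $T/3$ guesses are FAR, one of them is not bad. The answer FAR is then correct.
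- Otherwise more than $T/3$ guesses are label sets within $\Delta/4$ of $y$. The leaf therefore finds a set $c'$ within $\Delta/4$ of at least $T/3$ guesses. One of those guesses is not bad, so $\|y-c'\|_1\le\Delta/2$.

Finally, any answered set is within $\Delta/4$ of a guess, and hence within $9\Delta$ of $c$ by Lemma 5. ∎

**Proof of Theorem 2.** We analyze **BuildTree**. By Lemma 6, each stage multiplies $\mathbb E_{\mathcal P}\beta^{-F}$ by at most $1+\beta\cdot\beta^{-1}=2$. After $m$ stages,
$$\mathcal P(F\ge m/20)\le2^m\beta^{m/20}=B^{-m}\le\alpha/2.$$

Follow one example. In state $(c,j)$, let $j^\circ$ be the largest integer at most $j$ with $\|y-c\|_1\le\Delta_{j^\circ}$. Put $\Phi=2j^\circ-j$. Initially $\Phi=0$, and always $\Phi\le j^\circ\le j$. A stage has one of four outcomes.

- A correct FAR lowers $j$ and preserves $j^\circ$, so $\Phi$ rises by $1$.
- A correct set makes the new values of $j$, $j^\circ$ and $\Phi$ all equal to $j+1$, so $\Phi$ rises by at least $1$.
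- An incorrect FAR lowers both $j$ and $j^\circ$ by $1$, so $\Phi$ falls by $1$.
- An incorrect set $c'$ satisfies $\|y-c'\|_1\le\Delta_{j^\circ}+9\Delta_j\le\Delta_{j^\circ-4}$, so $\Phi$ falls by at most $9$.

At the end, $j^\circ\ge m-10F$. If $F<m/20$, predicting the final $c$ costs at most $2^{-m/2}\le1/(2q)$. When $q=1/\alpha$, this is $\alpha/2$. When $q=r$, the cost is zero because it is a multiple of $1/r$. So predicting $c$ has error at most $\alpha$, and the top labels of each leaf can only do better.

It remains to bound the depth. We claim that $\Lambda\le2\ln B$ in every call. If $q=r$, this holds because $B=2K$. If $q=1/\alpha$, then $B\ge2/\alpha$, so $m=\lceil2\log_2(2q)\rceil$. Every call then has $j\le m-1$ and $\Delta_j\ge r/(2q^2)$, which gives $\max\{4,K/\Delta_j\}\le B^2$.

Each stage therefore adds $O(\ln B/\gamma^2)$ levels. The total depth is $O(m\ln B/\gamma^2)=O(L/\gamma^2)$. ∎

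**Proof of Theorem 3.** Let $H$ be the binary entropy in nats. Let $G_t$ be the average of $\frac1r\sum_iH(\rho_i)$ over the leaves after $t$ levels, weighted by leaf probability. Let $E_t$ be the error after $t$ levels, which is nonincreasing in $t$.

Splitting a leaf with distribution $Q$ lowers its term by $\frac1r\sum_iI(y_i;h)$, where $I$ is mutual information. Omit the labels with $\rho_i\in\{0,1\}$. Pinsker's inequality, Cauchy–Schwarz and (2) give
$$\frac1r\sum_iI(y_i;h)\ge\frac2r\sum_i\frac{\operatorname{Cov}_Q(y_i,h)^2}{\rho_i(1-\rho_i)}\ge\frac{\Gamma_Q(h)^2}{\operatorname{err}(Q)}\ge\gamma^2\operatorname{err}(Q).$$
The final bound is trivial when $\operatorname{err}(Q)=0$. Hence $G_t-G_{t+1}\ge\gamma^2E_t$.

In each leaf, replace $\rho_i$ with $1-\rho_i$ for the top $r$ labels. This preserves $H$, and the resulting numbers average to $2rE_t/K$ over leaves and labels. Put $\Lambda_0=\ln(2K/(r\alpha))$. If $E_t\ge\alpha$, concavity and $H(\theta)\le\theta\ln(3/\theta)$ give
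$$G_t\le\frac KrH\Big(\frac{2rE_t}K\Big)\le2\Lambda_0E_t.$$
For $d=\lceil4\Lambda_0/\gamma^2\rceil$ we obtain $d\gamma^2E_{t+d}\le G_t\le2\Lambda_0E_t$, so $E_{t+d}\le E_t/2$. At most $\lceil\log_2(1/\alpha)\rceil$ such halvings bring the error down to $\alpha$. ∎
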